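# First-In, First-Out Cost Scaling Can Undo Its Own Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Each call of the Goldberg–Tarjan *Refine* subroutine begins by removing all negative cycles from the residual graph. We ask whether this gain lasts, and whether it matters. Under first-in, first-out processing, with suitably ordered edge lists, the subroutine can rebuild the cycles it removed. One call then makes $\Omega(n^2m)$ pushes, and its parallel version takes $\Omega(n^3)$ pulses, even with costs in $\{-2,-1,1\}$. Both bounds are tight, and they disprove two conjectures made by Goldberg in 1987. In contrast, a variant that periodically renews the effect of the initialization needs only $O(n^2\log(nU))$ pulses and linear memory, when the capacities are integers of absolute value at most $U$.

## 1 Introduction

The cost-scaling algorithm of Goldberg and Tarjan [10] finds a minimum-cost circulation by repeated calls of a subroutine *Refine*, which turns a $2\epsilon$-optimal circulation into an $\epsilon$-optimal one. The subroutine first saturates all edges of negative reduced cost. It then removes the resulting imbalances by pushes and price updates, performed in any order.

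A natural order is first-in, first-out (FIFO), and practical codes use it [9,12]. For the maximum flow problem, this order gives $O(n^3)$ time sequentially and $O(n^2)$ synchronous steps, or *pulses*, in parallel [11]. Goldberg conjectured that both bounds carry over to *Refine* [10, Sections 7 and 10], [8]. The parallel conjecture would match the speed of the blocking flow version of *Refine* using only linear memory. We know of no earlier resolution of either conjecture.

We approach them through a question that seems not to have been raised. After the initialization the pseudoflow is $0$-optimal, which is far more than the subroutine promises to maintain. The analysis in [10] uses this surplus only to keep the admissible graph acyclic. *How much of the initial optimality survives, and does the running time depend on it?*

We show that almost none need survive. FIFO processing can cancel the initial saturation on the main part of a network and restore a long cycle of mean cost $-(1-O(1/n))\epsilon$. A small amount of excess then travels around such cycles for as long as the general upper bounds allow. Conversely, if the effect of the initialization is renewed every $O(n^2)$ pulses, the conjectured parallel bound holds up to a logarithmic factor.

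Table 1 lists the bounds. There $n$ and $m$ are the numbers of vertices and edges, $U$ bounds the absolute values of the capacities, and $\Delta$ is the degree of a vertex.

| # | Version of *Refine* | Conjectured | Proved | Memory per vertex | Source |
|---|---|---|---|---|---|
| 1 | Any order | | $O(n^2m)$ | $O(\Delta)$ | [10] |
| 2 | Wave | | $O(n^3)$ | $O(\Delta)$ | [10] |
| 3 | FIFO | $O(n^3)$ | $\Theta(n^2m)$ | $O(\Delta)$ | Section 4 |
| 4 | Parallel, blocking flows | | $O(n^2)$ | $O(n\Delta)$ | [10] |
| 5 | Parallel, generic | $O(n^2)$ | $\Theta(n^3)$ | $O(\Delta)$ | Section 4 |
| 6 | Parallel, staged | | $O(n^2\log(nU))$ | $O(\Delta)$ | Section 5 |

Table 1: Worst-case cost of one call. Rows 1–3 give sequential time and rows 4–6 give synchronous distributed time. Row 6 assumes integer capacities.

Thus FIFO takes $\Theta(n^4)$ time on dense networks, and no order is asymptotically worse. The lower bounds concern the subroutine without shortest-path price updates, and the order of the edge lists is part of the input. Row 6 is a result about local methods with little memory. Interior-point methods solve the minimum-cost flow problem much faster, both sequentially and in parallel [3,4].

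The closest earlier lower bounds are those of Cheriyan and Maheshwari [5] for maximum flow. They showed that $O(n^3)$ is tight for FIFO and that $O(n^2m)$ is tight for last-in, first-out processing. Sending many small excesses separately along a long path is a device from such examples. Bertsekas and Eckstein [2] observed that a small excess can loop many times if the admissible graph has a cycle; in our example that graph is always acyclic. The price updates in the example act like the link reversals of Gafni and Bertsekas [7]. The potential in Section 5 combines the excess-weighted labels of Ahuja and Orlin [1] with Gabow and Tarjan's way of bounding path lengths through costs [6].

## 2 Definitions and Notation

We follow the conventions of [10]. Costs $c$ and pseudoflows $f$ are antisymmetric, and $f(v,w)\le u(v,w)$. The edge $(v,w)$ is *residual* if this inequality is strict. The *balance* $b_f(v)$ is the net flow into $v$. A vertex of positive balance is *active*, and its balance is its *excess*.

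Given prices $p$, the *reduced cost* is $c_p(v,w)=c(v,w)-p(v)+p(w)$. A pseudoflow is *$\epsilon$-optimal* with respect to $p$ if $c_p\ge-\epsilon$ on all residual edges. A residual edge with $c_p<0$ is *admissible*.

A *push* moves as much excess as possible along an admissible edge. A *price update* applies to an active vertex $v$ that no admissible edge leaves. It sets $p(v)$ to the minimum of $p(w)+c(v,w)+\epsilon$ over residual edges $(v,w)$. The first call of *Refine* has $p=0$ and $\epsilon=C/2$, where $C$ is the largest absolute cost.

Each vertex scans a fixed list of its incident edges [10, Section 7]. An edge leaving $v$ can become admissible only when $p(v)$ rises, and at that moment the scan restarts. Hence a vertex always pushes along the first admissible edge in its list.

We study two implementations, modeled on those of [11].

- The *FIFO subroutine* keeps the active vertices in a queue. It removes the first vertex and pushes from it until its excess is gone or its price is updated. Newly active vertices join the rear, as does the removed vertex if it is still active.
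- The *parallel subroutine* works in *pulses*. Each active vertex pushes as much as it can of the excess it held at the start of the pulse. Then all vertices that kept some of that excess update their prices simultaneously.

The next lemma is the content of Lemmas 6.1 and 6.2 of [10].

**Lemma 2.1** *Let a circulation $f'$ be $2\epsilon$-optimal with respect to $p'$, and let a pseudoflow $f$ be $\epsilon$-optimal with respect to $p$. If $p(w)=p'(w)$ whenever $b_f(w)<0$, then $p(v)\le p'(v)+3n\epsilon$ for every active $v$.*

We record the standard upper bounds for comparison.

**Lemma 2.2** *The FIFO subroutine takes $O(n^2m)$ time. The parallel subroutine takes $O(n^3)$ pulses.*

*Proof:* The first claim is Theorem 7.2 of [10]. Simultaneous updates preserve $\epsilon$-optimality, raise each updated price by at least $\epsilon$, and leave no admissible edge entering an updated vertex. So the admissible graph stays acyclic, and Lemma 2.1 allows at most $3n^2$ updates. A pulse without an update creates no admissible edge and moves all excess along admissible edges. Fewer than $n$ such pulses can occur consecutively. ∎

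Call a pulse *separated* if only one vertex is active at its start, or if it changes no price and sends no flow to a vertex that was active at its start.

**Lemma 2.3** *If every pulse of the parallel subroutine is separated, then the FIFO subroutine performs the same pushes and price updates.*

*Proof:* Suppose the queue holds the vertices active at the start of some pulse. Processing one of them changes neither the balance of another nor the admissible edges leaving it. Each therefore acts as it does in the pulse. Afterwards the queue holds the vertices active at the start of the next pulse. ∎

## 3 Description of the Network

The network makes $s$ units of excess split apart, run separately down a long path, and merge again, at the expense of one price update. Splitting and merging saturate edges. A second process empties those edges while raising each price by only $2\epsilon$.

Let $k\ge2$ and let $s$ divide $k$. For $1\le i,j\le k$, write $i\sim j$ if $\lceil i/s\rceil=\lceil j/s\rceil$. The network $N(k,s)$ contains a directed path, the *spine*, with vertices

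$$o,\quad t_1,*,t_2,*,\dots,*,t_k,\quad h,*,y_1,y_2,\dots,y_k,\quad z,\quad d_1,*,d_2,*,\dots,*,d_k,\quad a.$$

Each $*$ is a separate unnamed vertex. There is also a set $X=\{x_1,\dots,x_k\}$ and a directed path $e_k,\dots,e_1,x_1$, the *tail*. Finally, a directed triangle passes through $e_k$ and two further vertices; its only purpose is to make $C=2$.

Put $H=4k^2s$. Figure 1 gives the edges. All lower bounds are zero.

| Kind | Edges | Cost | Capacity |
|---|---|---|---|
| narrow | $(x_i,t_j)$ and $(y_i,d_j)$ for $i\sim j$ | $-1$ | $1$ |
| narrow | $(h,y_i)$ for all $i$ | $-1$ | $s$ |
| wide | $(x_i,o)$ for all $i$; $(y_i,z)$ for $i<k$ | $-1$ | $H$ |
| wide | $(a,x_i)$ for all $i$ | $+1$ | $H$ |
| wide | the spine edge leaving $v$ | $-1$ | total capacity entering $v$ |
| | tail edges | $-1$ | $s$ |
| | triangle edges | $-2$ | $1$ |

Figure 1: The edges of $N(k,s)$.

Every edge between spine vertices leads from an earlier vertex to a later one, so the spine capacities are well defined. They lie between $H$ and $2kH+3ks$. The network has $7k+5$ vertices and $2ks+10k+4$ edges.

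Figure 2 gives the edge lists. Note that *every spine vertex lists its entering edges before its leaving edges.*

| Vertex | Neighbors in order |
|---|---|
| $x_i$ | $e_1$ (only if $i=1$); the $t_j$ with $j\sim i$; $o$; $a$ |
| $o$ | $x_1,\dots,x_k$; next |
| $t_j$ | the $x_i$ with $i\sim j$; previous; next |
| $h$ | previous; $y_1,\dots,y_k$; next |
| $y_i$ | $h$; previous; the $d_j$ with $j\sim i$; $z$; next (only if $i<k$) |
| $z$ | previous; $y_1,\dots,y_{k-1}$; next |
| $d_j$ | the $y_i$ with $i\sim j$; previous; next |
| $a$ | previous; $x_1,\dots,x_k$ |
| $*$ | previous; next |
| $e_i$, $i<k$ | $e_{i-1}$; $e_{i+1}$ (where $e_0=x_1$) |

Figure 2: The edge lists. "Previous" and "next" refer to the spine, and indexed neighbors appear in increasing order. The triangle vertices never become active.

## 4 Analysis of the FIFO and Parallel Subroutines

We follow the first call of the parallel subroutine on $N(k,s)$, so $\epsilon=1$ and all prices start at zero. No edge has cost zero, so the initialization overwrites the input circulation completely.

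All reduced costs below follow from two observations.

- An edge $(v,w)$ of cost $-1$ has reduced cost $-1$ if $p(w)=p(v)$, and $+1$ if $p(w)=p(v)+2$.
- An edge $(a,x_i)$ has reduced cost $+1$ if $p(a)=p(x_i)$, and $-1$ if $p(a)=p(x_i)+2$.

Reversing an edge negates these values. Call a vertex *stuck* if all residual edges leaving it have reduced cost $+1$. When an active vertex is stuck, its price rises by exactly $2$ and all those edges become admissible.

For $1\le\ell\le k$, say that the computation is in *state $S_\ell$* if the following hold.

1. The only nonzero balances are $s$ at $x_1$ and $-s$ at $e_k$.
2. Prices are $2\ell$ on the spine and $2\ell-2$ on $X$, and $p(e_i)=2\max(\ell-i,0)$ for $i\ge1$.
3. The narrow edges are empty, the tail is saturated, and each wide edge carries at most $4ks(\ell-1)$ units.

**Lemma 4.1** *The subroutine reaches $S_1$, using only separated pulses.*

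*Proof:* The initialization saturates every edge except the edges $(a,x_i)$, which it empties. Consider the following assertion about a spine vertex $v$: the spine vertices after $v$ have price $2$, the edges entering them are empty, and nothing else has changed since the initialization. It holds at first for $v=a$.

Suppose it holds for $v$. The edges leaving $v$ are empty, so the balance of $v$ is the total capacity entering $v$. No other vertex is active:

- A later spine vertex has no flow on any incident edge.
- An earlier spine vertex has a saturated outgoing spine edge, which carries at least its inflow.
- Each $x_i$ receives at most $s$ and sends $H$ to $o$.
- The remaining vertices have balance $0$ or $-s$.

The vertex $v$ is stuck, so its price becomes $2$. Its entering edges come first in its list, and its excess is exactly enough to empty them. This establishes the assertion for the predecessor of $v$. When $v=o$, it establishes $S_1$. ∎

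In state $S_1$ the flow is zero except on the tail and the triangle. The spine and $x_1$ form a residual cycle with $5k+4$ edges and cost $-(5k+2)$. So the pseudoflow is no longer $\epsilon'$-optimal, under any prices, for $\epsilon'<(5k+2)/(5k+4)$.

The next three lemmas describe *round* $\ell$, which leads from $S_\ell$ to $S_{\ell+1}$ for $\ell<k$. We call the $s$ units of excess the *load* when they are together. A round contains $k$ *laps* and $3k$ *detours*. Each of these adds at most $s$ to the flow on any wide edge, and nothing else adds to it. Since $4ks(k-1)<H$, no wide edge becomes full during these rounds.

**Lemma 4.2** *From $S_\ell$, with $\ell<k$, the load travels along the tail and returns to $x_1$ in separated pulses. The only net change is that the prices of $x_1,e_1,\dots,e_\ell$ rise by $2$.*

*Proof:* The vertex $x_1$ is stuck. It rises to price $2\ell$ and sends the load to $e_1$. Prices now drop by $2$ at each step of $e_0,e_1,\dots,e_\ell$, so the load continues to $e_\ell$. Since $p(e_\ell)=p(e_{\ell+1})=0$, this vertex is stuck. It rises and returns the load to $e_{\ell-1}$, which is first in its list. Each of $e_{\ell-1},\dots,e_1$ is then stuck in turn and does the same. ∎

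For the rest of the round $p(e_1)=p(x_1)$, so $x_1$ cannot push into the tail.

**Lemma 4.3** *Next the load makes $k$ laps, in separated pulses. Afterwards it is at $a$, all narrow edges are saturated, and the spine and $X$ have price $2\ell$. The laps take at least $k^2$ pulses and $k^2s$ nonsaturating pushes.*

*Proof:* We show by induction that lap $i$ starts as follows. The load is at $x_i$. The spine and $x_1,\dots,x_i$ have price $2\ell$, and the rest of $X$ has price $2\ell-2$. The narrow edges incident to $x_{i'}$ or $y_{i'}$ are saturated for $i'<i$ and empty for $i'\ge i$. Lemma 4.2 gives this for $i=1$.

During the lap, no spine vertex other than $o$ can return flow along an entering edge, because each such edge either is empty or joins vertices of equal price. The lap does not visit $o$.

First $x_i$ sends one unit to each $t_j$ with $j\sim i$. These units are two edges apart. Each advances one spine edge per pulse, so they reach $h$ at intervals of two pulses. The first unsaturated edge leaving $h$ is $(h,y_i)$, and it has room for exactly $s$ units. All the units therefore pass through $y_i$, again at intervals of two pulses.

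The vertex $y_i$ sends successive units to successive vertices $d_j$ with $j\sim i$. Excess at $d_j$ needs two pulses to reach $d_{j+1}$, so it arrives together with the next unit from $y_i$. The load is thus reassembled at the last $d_j$ with $j\sim i$, and it follows the spine to $a$. In these pulses no price changes, and no vertex receives flow in a pulse at whose start it is active.

If $i<k$, the first admissible edge leaving $a$ is $(a,x_{i+1})$. The load takes it. The vertex $x_{i+1}$ is stuck and rises to $2\ell$, which starts lap $i+1$.

A unit placed at $t_j$ crosses $2(k-j)+1$ spine edges by itself on its way to $h$. Each $t_j$ receives such a unit in $s$ laps, so the number of nonsaturating pushes is at least

$$s\sum_{j=1}^k\bigl(2(k-j)+1\bigr)=k^2s.$$

Lap $i$ places a unit at $t_i$ and so lasts at least $2(k-i)+1$ pulses. These numbers sum to $k^2$. ∎

**Lemma 4.4** *After the laps the subroutine reaches $S_{\ell+1}$, using only separated pulses.*

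*Proof:* Consider the following assertion about a spine vertex $v$.

- The load is at $v$.
- The spine vertices after $v$ have price $2\ell+2$, and the narrow edges entering them are empty.
- The rest of the spine and all of $X$ have price $2\ell$, and all other narrow edges are saturated.

Lemma 4.3 gives this for $v=a$. Suppose it holds for $v$. Then $v$ is stuck and rises to $2\ell+2$. If $v\ne o$, we show that the narrow edges entering $v$ are emptied and that the load moves to the predecessor of $v$, with no further price change.

*Case 1: $v$ is some $t_j$, $y_i$ or $d_j$.* The narrow edges entering $v$ come first in its list and carry $s$ units in all. One pulse empties them and uses the whole load.

Now consider a vertex of price $2\ell$ on the spine or in $X$. The reverses of its entering edges have reduced cost $+1$; for $(a,x_i)$ this holds because $a$ has already risen. Each narrow edge leaving it is saturated or leads to a vertex of price $2\ell+2$. Its admissible edges are therefore exactly its wide edges to vertices of price $2\ell$. This determines a detour:

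- If $v=t_j$, the units are at the $x_i$ with $i\sim j$. They all move to $o$ in one pulse.
- If $v=d_j$, the units are at the $y_i$ with $i\sim j$. By the order of the lists, they all move to $z$ in one pulse.
- If $v=y_i$, the load is at $h$. The vertex $z$ has already risen, so no edge from a vertex $y_{i'}$ to $z$ with $i'<i$ is admissible.

In each case the load then follows the spine to the predecessor of $v$. All these pulses are separated.

*Case 2: $v$ is $a$, $z$, $h$ or unnamed.* No narrow edge enters $v$, and the entering spine edge is first in its list. The load moves back along this edge provided that the edge carries at least $s$ units. No flow has yet been returned along it in this round, so it suffices to find $s$ units that crossed it during the round.

The edges entering $a$ and $h$ were crossed during the laps. The edge $(y_k,z)$ received one unit in the detour of each $d_j$ with $j\sim k$. The edge entering an unnamed vertex was crossed by the load in the detour of $t_k$, $y_k$ or $d_k$, whichever comes first after that vertex on the spine.

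*Case 3: $v=o$.* The edge $(x_1,o)$ received one unit in the detour of each $t_j$ with $j\sim1$. It is first in the list of $o$, so the load returns along it to $x_1$. The whole spine now has price $2\ell+2$ and all narrow edges are empty. With Lemma 4.2, this gives $S_{\ell+1}$. ∎

**Theorem 4.5** *Let $n\ge32$ and $n\le m\le n^2$. There is a network with at most $n$ vertices, at most $m$ edges, costs in $\{-2,-1,1\}$ and integer capacities $O(n^4)$, together with an ordering of its edge lists, on which the first call of Refine makes $\Omega(n^2m)$ nonsaturating pushes in the FIFO implementation and takes $\Omega(n^3)$ pulses in the parallel implementation.*

*Proof:* Let $k$ be the power of two in $(n/32,\,n/16]$. Let $s$ be the largest power of two not exceeding $\min(k,m/n)$. Then $s$ divides $k$ and $s\ge m/(64n)$. The network $N(k,s)$ has $7k+5\le n$ vertices and at most $14ks\le m$ edges.

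By Lemmas 4.1–4.4, the parallel subroutine completes $k-1$ rounds. These contain at least $(k-1)k^2$ pulses and $(k-1)k^2s$ nonsaturating pushes. From $S_k$ the load runs down the tail and is absorbed at $e_k$. Every pulse is separated, so by Lemma 2.3 the FIFO subroutine makes the same pushes. ∎

By Lemma 2.2 both bounds are tight. Since $C=2$, the example also rules out the $O(n^2\log n\log(nC))$ parallel time conjectured in [10] for the complete algorithm.

## 5 Staged Refine Subroutine

In the example, a large excess creates negative cycles and a small one then travels around them. Repeating the initialization would remove the cycles, but it could also recreate the large excess. We instead leave the flow in place and charge a toll for departing from it. With a large enough toll, the current pseudoflow is $0$-optimal for the modified costs.

The computation is divided into *stages*. In each stage, $g$ denotes the pseudoflow at its start and $\tau\ge0$ denotes the toll. The *adjusted cost* of an edge is

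$$\hat c(v,w)=\begin{cases}c_p(v,w)-\tau&\text{if } f(v,w)<g(v,w),\\ c_p(v,w)+\tau&\text{otherwise.}\end{cases}$$

A residual edge is *usable* if $\hat c(v,w)\le-\eta$, where $\eta$ is defined in Figure 3. A push that starts with $f(v,w)<g(v,w)$ stops when $f(v,w)$ reaches $g(v,w)$, if not earlier. A second push may follow if the edge is still usable. Since $\hat c(v,w)+\hat c(w,v)\ge0$, an edge is never usable in both directions.

```
Procedure Staged-Refine(f, p, ε);
  saturate every edge of negative reduced cost;
  K ← 2⌈log₂(2mU)⌉;   η ← ε/(2K);
  for j ← 0 to K−1 do begin                      ⟨⟨stage j⟩⟩
    g ← f;   τ ← 2jη;
    repeat 36n² times begin                      ⟨⟨pulse⟩⟩
      each active vertex pushes along usable edges as much
        as it can of the excess it held when the pulse began;
      each vertex that kept some of that excess adds η to its price;
    end;
  end;
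  return (f, p);
end.
```

Figure 3: The staged subroutine.

**Lemma 5.1** *Every residual edge has $\hat c\ge0$ at the start of a stage and $\hat c\ge-2\eta$ throughout it. The pseudoflow is always $\epsilon$-optimal.*

*Proof:* The first claim holds in stage $0$ because of the initialization. Suppose it holds at the start of stage $j$.

A push on $(v,w)$ does not decrease $\hat c(v,w)$. It makes $\hat c(w,v)$ the negative of the old value of $\hat c(v,w)$, hence at least $\eta$. In particular, pushes create no usable edges. A vertex that raises its price therefore has $\hat c>-\eta$ on its residual edges beforehand, and $\hat c>-2\eta$ afterwards. Raising the head of an edge only increases $\hat c$.

It follows that $c_p\ge-\tau-2\eta=-2(j+1)\eta\ge-\epsilon$ on all residual edges during the stage. The next stage starts with $f=g$ and toll $2(j+1)\eta$, so its adjusted costs are nonnegative on residual edges. ∎

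A push never makes a balance negative and never increases the total excess. In particular, a vertex of negative balance has never had its price raised.

**Lemma 5.2** *Each stage either reduces the total excess to at most half its starting value or contains more than $12n^2$ price increases.*

*Proof:* Let $q$ be the price function at the start of the stage, and define

$$\Phi=\sum_{f(v,w)>g(v,w)}\bigl(c_q(v,w)+\tau\bigr)\bigl(f(v,w)-g(v,w)\bigr)+\sum_v\bigl(p(v)-q(v)\bigr)\,b_f(v).$$

Initially $\Phi=0$. Every edge in the first sum was residual at the start of the stage, so its term is nonnegative by Lemma 5.1. The terms of the second sum are nonnegative by the preceding observation. Hence $\Phi\ge0$ throughout.

A push of $\delta$ units on $(v,w)$ changes the first sum by $\delta(c_q(v,w)-\tau)$ if $f(v,w)<g(v,w)$, and by $\delta(c_q(v,w)+\tau)$ otherwise. It changes the second sum by $\delta(c_p(v,w)-c_q(v,w))$. The total change is $\delta\,\hat c(v,w)\le-\delta\eta$.

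Let $M$ and $M'$ be the total excess at the start and the end of the stage. In a pulse without a price increase all excess is pushed, so $\Phi$ falls by at least $\eta M'$. In any other pulse $\Phi$ rises by at most $\eta M$. If there are $N_0$ pulses of the first kind and $N_1$ of the second, then $N_0M'\le N_1M$.

Suppose $M'>M/2$. Then either $N_0=0$ or $N_0<2N_1$. Since $N_0+N_1=36n^2$, we get $N_1>12n^2$. ∎

**Theorem 5.3** *Suppose that the capacities are integers of absolute value at most $U$, the input pseudoflow is integral, and some circulation is $2\epsilon$-optimal with respect to the input prices. Then Staged-Refine returns an integral $\epsilon$-optimal circulation after $O(n^2\log(nU))$ pulses.*

*Proof:* A vertex is still active just after its price rises. By Lemmas 2.1 and 5.1, each price therefore rises by at most $3n\epsilon$ over all stages. This allows at most $3n^2\epsilon/\eta=6Kn^2$ price increases. By Lemma 5.2, at least $K/2$ stages halve the total excess.

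The total excess starts at no more than $mU$, so it ends at no more than $mU\,2^{-K/2}\le1/2$. All pushes are integral, so it ends at zero. The number of pulses is $36n^2K$. ∎

**Corollary 5.4** *Consider the synchronous distributed model, with $n$, $m$, $U$ and $C$ known to all processors. A feasible minimum-cost circulation problem with integer capacities and costs can be solved in $O(n^2\log(nU)\log(nC))$ time, with a processor of degree $\Delta$ storing $O(\Delta)$ numbers.*

*Proof:* Use *Staged-Refine* in the scaling loop of [10], starting from zero prices and any integral pseudoflow. Every circulation is $C$-optimal with respect to zero prices, so Theorem 5.3 applies to the first call. Each call supplies the hypothesis for the next. After $O(\log(nC))$ calls $\epsilon<1/n$, and the circulation is optimal by Theorem 3.4 of [10].

A pulse takes a constant number of exchanges between neighbors. The only additional datum on an edge is $g(v,w)$. Stages and calls have fixed lengths, so each processor finds their boundaries by counting pulses. ∎

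## 6 Remarks

Several adjustments suggested in [10] leave Theorem 4.5 intact. Off the triangle, all reduced costs in the example are $\pm\epsilon$, so an admissibility threshold $\gamma\in(-\epsilon,0]$ changes nothing. If $\epsilon$ is divided by an integer $\alpha\ge2$ in each call, give the triangle edges cost $-\alpha$. Setting $\epsilon$ to the largest violation of complementary slackness has no effect when the algorithm starts from the zero circulation.

Prices in the example change only when a single vertex is active. The bound therefore also holds if the FIFO subroutine keeps processing a vertex after a price update.

Two questions remain open. The example depends on its edge lists and on the absence of shortest-path price updates, and we do not know the worst case of FIFO with random lists or with such updates. We also do not know whether the factor $\log(nU)$ in Theorem 5.3 can be removed while keeping memory linear.

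## References

[1] R. K. Ahuja and J. B. Orlin. A fast and simple algorithm for the maximum flow problem. *Operations Research*, 37:748–759, 1989.

[2] D. P. Bertsekas and J. Eckstein. Dual coordinate step methods for linear network flow problems. *Math. Prog.*, 42:203–243, 1988.

[3] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274, 2025.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671, 2022.

[5] J. Cheriyan and S. N. Maheshwari. Analysis of preflow push algorithms for maximum network flow. *SIAM J. Comput.*, 18:1057–1086, 1989.

[6] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 18:1013–1036, 1989.

[7] E. M. Gafni and D. P. Bertsekas. Distributed algorithms for generating loop-free routes in networks with frequently changing topology. *IEEE Trans. Commun.*, 29:11–18, 1981.

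[8] A. V. Goldberg. *Efficient Graph Algorithms for Sequential and Parallel Computers.* PhD thesis, M.I.T., 1987.

[9] A. V. Goldberg. An efficient implementation of a scaling minimum-cost flow algorithm. *J. Algorithms*, 22:1–29, 1997.

[10] A. V. Goldberg and R. E. Tarjan. *Solving Minimum-Cost Flow Problems by Successive Approximation.* Technical Report CS-TR-081-87, Princeton University, 1987.

[11] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35:921–940, 1988.

[12] Z. Király and P. Kovács. Efficient implementations of minimum-cost flow algorithms. arXiv:1207.6381, 2012.
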